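# Lexicographic Convex Learning: Universal Step Sizes and the Barrier at Three Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of $K$ convex risks in a strict order of priority. Each risk is minimized only over the models that are optimal for all the risks ranked above it. For $K=2$, classical methods converge under convexity alone. For $K\ge3$, the known guarantees need further conditions on the instance.

It is shown that such conditions cannot be removed. No learner is consistent on all three-level problems, even for linear classifiers in the plane under the hinge loss. No optimization method is consistent on all $C^\infty$ three-level problems, even with exact derivatives of every order and exact proximal steps. In general, the optimal value of a $K$-level problem requires exactly $K-1$ nested limits.

The growth conditions that restore consistency from samples are then characterized. Whenever any learner succeeds under them, so does stochastic gradient descent with one preassigned step-size sequence per level. One such schedule converges almost surely on every semialgebraic problem, with no tuning.

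## 1. Introduction

Lexicographic, or hierarchical, learning fits one model to several ranked objectives. A lower objective serves only to break the ties left by the higher ones. The formulation has been used to select among the solutions of support vector machines and the lasso [1], to define fairness across groups [2], and to rank safety above performance in reinforcement learning [3].

The setting consists of a compact convex set $X\subset\mathbb R^d$ and $K\ge2$ convex risks $f_j(w)=E\,\ell_j(w,\xi^{(j)})$. Starting from $X_0=X$, let
$$
v_j=\min_{X_{j-1}}f_j,\qquad X_j=\{w\in X_{j-1}:f_j(w)=v_j\},\qquad j=1,\dots,K. \tag{1}
$$
An algorithm is *consistent* on an instance if its outputs satisfy $\operatorname{dist}(w_n,X_K)\to0$ in probability. The question is whether one algorithm can be consistent on every convex instance when $K\ge3$, and, if not, what has to be assumed.

The positive results concern the following recursion. In round $n$, each level takes $N\ge1$ projected stochastic subgradient steps with its own step size, and the results are averaged:
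$$
w^{(j)}_{n,0}=w_n,\qquad
w^{(j)}_{n,k+1}=\Pi_X\Big(w^{(j)}_{n,k}-a^{(j)}_n\,\ell_j'\big(w^{(j)}_{n,k},\xi^{(j)}_{n,k}\big)\Big),\qquad
w_{n+1}=\frac1K\sum_{j=1}^K w^{(j)}_{n,N}. \tag{2}
$$
Here $\Pi_X$ is the Euclidean projection and $w_1\in X$ is arbitrary. The order of priority enters (2) only through the ratios
$$
r^{(j)}_n=\frac{a^{(j+1)}_n}{a^{(j)}_n},\qquad \lambda^{(j)}_n=\frac{a^{(j)}_n}{a^{(K)}_n}. \tag{3}
$$

### 1.1 Related Work

The two-level problem is well understood. The hybrid steepest descent method [4] and the methods of Cabot [5] and Solodov [6] give the second objective a slowly vanishing weight. They converge with no growth condition on the first objective. A stochastic version appears in [7]. Zhang et al. [8] showed that zero-respecting first-order methods admit no uniform finite-time guarantee for two levels. Their hard instance depends on the horizon, so consistency is not affected.

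For more levels, Shafiei, Kungurtsev and Marecek [9] analyzed a fixed-point scheme under additional regularity conditions. Skalse et al. [3] assigned a separate timescale to each objective. Diana et al. [2] observed that exact lexicographic fairness is unstable, and studied a relaxation of it. Abernethy, Schapire and Syed [10] proved that exponential loss minimization finds the lexicographic optimum of a *stable* set, and that some compact convex sets are not stable. These instabilities concern particular methods. To the best of the author's knowledge, whether some other method is always consistent has remained open.

Apart from the projection, and from holding the steps fixed within a round, (2) is the federated recursion of Srihari, Paul and Bhikkaji [11]. They show that it tracks an ODE in which the gradients are weighted by the limiting step-size ratios. All but the first of those limits are zero here, so that ODE involves only $f_1$.

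The lower bounds use several older ideas. Topological obstructions to consistent estimation go back to Le Cam and Schwartz [12]; see also [13]. Counting nested limits is due to Hansen [14]. Hiding a minimizer in nested intervals is the method of Nemirovski and Yudin [15]. That the least element of an effectively closed set can encode a quantifier is standard in computability theory.

The closest positive result is the multilevel proximal scheme in [5], whose weights are matched to the growth of the given functions. Assumption A5 below is a condition of the same kind. The present results go beyond [5] in three ways: the gradients are stochastic, one schedule serves whole classes with unknown growth, and the classes for which this is possible are identified by a lower bound against all learners.

### 1.2 Contributions

The following results are established.

1. For $K\ge3$, no algorithm is consistent on all convex instances. This holds both for samples and for exact oracles (Theorems 2 and 3).
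2. The value $v_K$ can be obtained with $K-1$ nested limits and not with fewer (Theorem 3).
3. A family of growth conditions admits a consistent learner exactly when it has a common lower bound near zero. In that case (2) converges almost surely with a preassigned schedule (Theorems 1 and 2).
4. One explicit schedule handles all semialgebraic instances, and another also handles logistic and cross-entropy empirical risks. Power-law timescales do not suffice (Section 6).

Section 2 lists the assumptions and Section 3 derives their consequences. Sections 4 and 5 contain the positive and the negative results. Section 6 works out examples, and Section 7 closes with open questions.

## 2. Assumptions

Write $d_j(w)=\operatorname{dist}(w,X_j)$ and $g_j=f_j-v_j$. The *growth function* of level $j$ is
$$
G_j(\delta)=\inf\{g_j(w):w\in X_{j-1},\ d_j(w)\ge\delta\},\qquad \delta>0, \tag{4}
$$
with $\inf\emptyset=\infty$. It is nondecreasing, and it is positive by compactness.

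An *instance* is a problem that satisfies A1–A3. Assumptions A4 and A5 concern the step sizes.

**A1.** $X$ is nonempty, compact and convex.

**A2.** For some $B<\infty$, every $\ell_j(\cdot,\xi)$ is convex and $B$-Lipschitz on an open convex neighborhood of $X$, and $|\ell_j|\le B$ on $X$. The map $\ell_j'$ is a measurable selection of subgradients.

**A3.** The samples are independent, and those of a given level are identically distributed.

**A4.** The step sizes are deterministic, $a^{(1)}_n\ge\dots\ge a^{(K)}_n>0$, and
$$
\sum_n\big(a^{(1)}_n\big)^2<\infty,\qquad \sum_n a^{(K)}_n=\infty,\qquad r^{(j)}_n\to0\quad(j\le K-1).
$$

**A5.** For every $j\le K-2$ and every $\eta>0$,
$$
G_j\big(\eta/\lambda^{(j+1)}_n\big)\big/r^{(j)}_n\to\infty .
$$

A5 places no condition on the last two levels. In particular, it is void for $K=2$.

A *gauge* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$. Write $G\succeq\varphi$ if $G(\delta)\ge\varphi(\delta)$ for all sufficiently small $\delta$. For a family $\Omega$ of gauges, $\mathcal C_K(\Omega)$ denotes the class of instances in which, for each $j\le K-2$, some $\varphi\in\Omega$ satisfies $G_j\succeq\varphi$. The algorithm is not told which $\varphi$ applies. The family is *bounded below* if one gauge $\varphi_*$ satisfies $\varphi\succeq\varphi_*$ for all $\varphi\in\Omega$.

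The lower bounds cover all measurable randomized algorithms in either of two models. No limit is placed on computation.

- **Sample model.** The algorithm knows $X$ and the losses. Its $n$th output is based on $n$ samples from each level.
- **Oracle model.** The $f_j$ are convex and $C^\infty$ on $\mathbb R^d$. The $n$th output is based on $n$ adaptive queries. A query at $w\in\mathbb R^d$ asks either for the values and all derivatives of the $f_j$ at $w$, or for the proximal point $\arg\min_{u\in X}\{\sum_j\theta_jf_j(u)+\frac12\|u-w\|^2\}$ with chosen $\theta_j\ge0$. All answers are exact.

### 2.1 Comparison of the assumptions

| | Two-level methods [4, 6, 7] | Multilevel scheme [5] | This paper |
|---|---|---|---|
| Number of levels | 2 | any | any |
| Stochastic gradients | in [7] | no | yes |
| Weights matched to the growth of the instance | no | yes | no, only to the class |
| Matching lower bound for all learners | not applicable | no | yes |

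## 3. Consequences of the Assumptions

Let $\mathcal F_n$ be generated by the samples of the rounds before round $n$.

**C1.** *Assume A1–A4, and let $u_n\in X$ be $\mathcal F_n$-measurable. Then*
$$
\|w_{n+1}-u_n\|^2\le\|w_n-u_n\|^2-\frac{2N}K\sum_{j=1}^Ka^{(j)}_n\big(f_j(w_n)-f_j(u_n)\big)+e_{n+1}, \tag{5}
$$
*where $\sum_ne_n$ converges almost surely.*

*Proof.* Fix $j$ and write $a=a_n^{(j)}$. The projection is nonexpansive, so $\|w^{(j)}_{n,k}-w_n\|\le kaB$. The subgradient inequality and the Lipschitz bound give
$$
\|w^{(j)}_{n,k+1}-u_n\|^2\le\|w^{(j)}_{n,k}-u_n\|^2-2a\big(\ell_j(w_n,\xi^{(j)}_{n,k})-\ell_j(u_n,\xi^{(j)}_{n,k})\big)+(2k+1)a^2B^2 .
$$
Sum over $k<N$, average over $j$, and use the convexity of the squared norm. Replacing each loss by its conditional mean yields (5) with
$$
e_{n+1}=M_{n+1}+N^2B^2\big(a^{(1)}_n\big)^2,
$$
where $E[M_{n+1}\mid\mathcal F_n]=0$ and $|M_{n+1}|\le8NBa^{(1)}_n$. By A4, the partial sums of $M_n$ form an $L^2$-bounded martingale, and the remaining terms are summable. ∎

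Now put
$$
H_n(w)=\sum_{j=1}^K\lambda^{(j)}_ng_j(w). \tag{6}
$$
This function vanishes on $X_K$. Its $j$th term can be negative outside $X_{j-1}$, and for $j<K$ that term carries a diverging weight. Assumption A5 controls this effect.

**C2.** *Assume A1–A5. If $u_n\in X$ and $\limsup H_n(u_n)\le0$ along a subsequence, then $d_K(u_n)\to0$ along that subsequence.*

*Proof.* All limits are taken along the subsequence. It is first shown, by induction, that
$$
\lambda^{(j+1)}_nd_j(u_n)\to0,\qquad j=0,\dots,K-2. \tag{7}
$$
For $j=0$ the distance is zero. Let $1\le j\le K-1$, and suppose that (7) holds for the indices below $j$. Since $g_i\ge0$ on $X_{i-1}$, one has $g_i\ge-Bd_{i-1}$ on $X$. Hence
$$
\liminf\lambda^{(i)}_ng_i(u_n)\ge0,\qquad i\le j. \tag{8}
$$
The terms of (6) with $i>j$ sum to at least $-2BK\lambda^{(j+1)}_n$. Therefore
$$
\lambda^{(j)}_ng_j(u_n)\le2BK\lambda^{(j+1)}_n+o(1).
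$$
Let $u_n'$ be the projection of $u_n$ on $X_{j-1}$. The same bound holds for $u_n'$, because $\lambda^{(j)}_nd_{j-1}(u_n)\to0$. As $\lambda_n^{(j+1)}\ge1$, for large $n$
$$
\max\{g_j(u_n),\,g_j(u'_n)\}\le(2BK+1)\,r^{(j)}_n. \tag{9}
$$
If $j\le K-2$, then (4), (9) and A5 give $d_j(u'_n)<\eta/\lambda^{(j+1)}_n$ eventually, for every $\eta>0$. Also $d_j(u_n)\le d_j(u_n')+d_{j-1}(u_n)$ and $\lambda^{(j+1)}_n\le\lambda^{(j)}_n$. This proves (7) for $j$.

Thus (8) and (9) hold for all $j\le K-1$. By (9), $\limsup g_j(u_n)\le0$ for $j<K$. By (6) and (8), $\limsup g_K(u_n)\le0$. Every limit point of $u_n$ therefore satisfies $g_j\le0$ for all $j$. It lies in $X_1$, hence in $X_2$, and so on up to $X_K$. ∎

**C3.** *Assume A1–A5. For each $\eta>0$ there are $c>0$ and $n_0$ such that $H_n(w)\ge c$ whenever $n\ge n_0$, $w\in X$ and $d_K(w)^2\ge\eta$.*

*Proof.* Otherwise there are $n_1<n_2<\cdots$ and points $u_{n_k}$ with $d_K(u_{n_k})^2\ge\eta$ and $H_{n_k}(u_{n_k})<1/k$. This contradicts C2. ∎

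**C4.** *For every gauge $\varphi_*$ there is a schedule that satisfies A4, and satisfies A5 on every instance with $G_j\succeq\varphi_*$ for all $j\le K-2$.*

*Proof.* For each integer $k\ge1$, set $\rho_{K-1}(k)=1/k$. For $j=K-2,\dots,1$, set
$$
\rho_j(k)=\frac1k\min\Big\{1,\ \varphi_*\Big(\frac{\rho_{j+1}(k)\cdots\rho_{K-1}(k)}k\Big)\Big\}.
$$
Let $\pi(k)=\prod_j\rho_j(k)>0$. Let $k_n$ be the largest $k\le n$ with $\pi(k)\ge\pi(1)n^{-1/4}$. Then $k_n\to\infty$.

Choose $a^{(1)}_n=n^{-3/4}$ and $r^{(j)}_n=\rho_j(k_n)$. Since $a^{(K)}_n\ge\pi(1)/n$, A4 holds. Moreover $1/\lambda^{(j+1)}_n=\rho_{j+1}(k_n)\cdots\rho_{K-1}(k_n)$. For large $n$, therefore,
$$
G_j\big(\eta/\lambda^{(j+1)}_n\big)\ge\varphi_*\big(1/(k_n\lambda^{(j+1)}_n)\big)\ge k_nr^{(j)}_n,
$$
which gives A5. ∎

## 4. Convergence analysis

**Theorem 1.** *Under A1–A5, for every $N\ge1$, the iterates (2) satisfy $\operatorname{dist}(w_n,X_K)\to0$ almost surely.*

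*Proof.* Let $D_n=d_K(w_n)^2$. Apply C1 with $u_n$ equal to the projection of $w_n$ on $X_K$. Since $f_j(u_n)=v_j$,
$$
D_{n+1}\le D_n-\frac{2N}Ka^{(K)}_nH_n(w_n)+e_{n+1}. \tag{10}
$$
Fix a sample path on which $\sum e_n$ converges. Fix $\eta>0$, and take $c$ and $n_0$ from C3. Note that $\|w_{n+1}-w_n\|\le NBa^{(1)}_n\to0$. After increasing $n_0$, it may be assumed that
$$
|D_{p+1}-D_p|\le\eta,\qquad\Big|\sum_{n=p}^qe_{n+1}\Big|\le\eta\qquad\text{for all }q\ge p\ge n_0 .
$$
If $D_n\ge\eta$ for all large $n$, then (10), C3 and $\sum a^{(K)}_n=\infty$ force $D_n\to-\infty$. Hence $D_n<\eta$ infinitely often.

For large $n$, let $p\in[n_0,n]$ be the last index with $D_p<\eta$. If $p<n$, then $D_{p+1}\le2\eta$, and $H_k(w_k)>0$ for $p<k\le n$. Summing (10) from $p+1$ to $n-1$ gives $D_n\le3\eta$. Thus $\limsup D_n\le3\eta$ for every $\eta>0$. ∎

## 5. Non-convergence analysis

The hard instances in the sample model all have one form. The domain is $Q=[1,2]^m$. Every level uses the hinge loss $(1-\langle z,x\rangle)_+$, where $z$ is the feature vector multiplied by its label and $\|z\|_1\le1$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors.

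Given a sequence $z_1,z_2,\dots$, the first level draws $z_t$ with probability $\gamma_t=1/(t(t+1))$. Level $j+1$ always draws $-\mathbf e_j$. Thus
$$
f_1(x)=\sum_{t\ge1}\gamma_t\big(1-\langle z_t,x\rangle\big)_+,\qquad f_{j+1}(x)=1+x_j\quad(j=1,\dots,m). \tag{11}
$$
If the set $\{x\in Q:\langle z_t,x\rangle\ge1\text{ for all }t\}$ is nonempty, it equals $X_1$. The choice $z_t=\mathbf e_1$ imposes no constraint on $Q$.

Since $\sum_{t\ge T}\gamma_t=1/T$, two sequences that agree for $t<T$ produce $n$-sample laws at total variation distance at most
$$
n/T. \tag{12}
$$

### 5.1 The growth conditions that allow consistency

**Theorem 2.** *Let $K\ge3$. Let $\Omega$ be a nonempty family of gauges, each satisfying $\varphi(\delta)\le\delta^2$ for small $\delta$. The following are equivalent.*

1. *$\Omega$ is bounded below.*
2. *For some fixed schedule, (2) satisfies $\operatorname{dist}(w_n,X_K)\to0$ almost surely on every instance in $\mathcal C_K(\Omega)$.*
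3. *Some algorithm in the sample model is consistent on every instance in $\mathcal C_K(\Omega)$.*

*If $\Omega$ is not bounded below, then every algorithm that is consistent on the finitely supported planar hinge instances has a planar hinge instance in $\mathcal C_K(\Omega)$ on which*
$$
\limsup_n\ P\big(\operatorname{dist}(w_n,X_K)>1/2\big)=1 . \tag{13}
$$

The normalization $\varphi\le\delta^2$ says only that quadratic growth is always admitted. The family of all such gauges is not bounded below, since it contains $\min\{\delta^2,\varphi_*(\delta)/2\}$ for every gauge $\varphi_*$. **Hence no learner is consistent on all three-level problems.**

*Proof.* C4 and Theorem 1 give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that $\Omega$ is not bounded below. It suffices to treat $K=3$. For larger $K$, insert constant objectives (with $z=0$) after the first level; these have $G_j=\infty$.

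*The instances.* Take $m=2$. For a nonzero sequence $\sigma\in\{0,1\}^{\mathbb N}$, call $t$ *active* if $\sigma_t=1$, and put
$$
\alpha_t=1+\sum_{i\le t}\sigma_i2^{-i},\qquad\Lambda_t(x_2)=\alpha_t-2^{-t}(x_2-1).
$$
Set $z_t=(1,2^{-t})/(\alpha_t+2^{-t})$ for active $t$, and $z_t=\mathbf e_1$ otherwise. For active $t$ and $x\in Q$,
$$
1-\langle z_t,x\rangle=\frac{\Lambda_t(x_2)-x_1}{\alpha_t+2^{-t}},\qquad \alpha_t+2^{-t}\le2,\qquad\alpha_{t-1}\le\Lambda_t(x_2)\le\alpha_t. \tag{14}
$$

Suppose that $\sigma$ has a last active index $k$. Then $X_1=\{x\in Q:x_1\ge\Lambda_k(x_2)\}$, and the solution is $(\alpha_{k-1},2)$. Also $G_1(\delta)\ge\gamma_k\delta/2$. This instance is finitely supported and belongs to $\mathcal C_3(\Omega)$.

Suppose instead that infinitely many indices are active. Then $X_1=\{x\in Q:x_1\ge\alpha_\infty\}$, and the solution is $(\alpha_\infty,1)$. Let $k(\delta)$ be the least positive integer $k$ with $2^{2-k}\le\delta$. For $t\ge k(\delta)$ one has $\alpha_\infty-\alpha_{t-1}\le2^{1-t}\le\delta/2$. By (14),
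$$
G_1(\delta)\ge\gamma_t\,\delta/4\qquad\text{for every active }t\ge k(\delta). \tag{15}
$$

*Waiting times.* Consider an algorithm that is consistent on all the instances with a last active index. Only finitely many $\sigma$ have last active index $k$. So there is $n(k)\ge k$ such that, on each of them, the second coordinate of $w_{n(k)}$ exceeds $3/2$ with probability at least $1-1/k$. Put
$$
T(k)=k\,n(k)+1,\qquad\varepsilon_k=\gamma_{T(k)}2^{-T(k)}.
$$

Some $\varphi\in\Omega$ satisfies
$$
\varphi(2^{2-k})\le\varepsilon_k\qquad\text{for infinitely many }k. \tag{16}
$$
Otherwise every $\varphi\in\Omega$ would satisfy $\varphi(\delta)\ge\varphi(2^{2-k(\delta)})>\varepsilon_{k(\delta)}$ for small $\delta$. The gauge $\varphi_*(\delta)=\min_{k\le k(\delta)}\varepsilon_k$ would then bound $\Omega$ below.

Among the indices in (16), choose $k_1<k_2<\cdots$ with $k_{i+1}\ge T(k_i)$. Set $\sigma_t=0$ if $k_i<t<T(k_i)$ for some $i$, and $\sigma_t=1$ otherwise.

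*This instance belongs to $\mathcal C_3(\Omega)$.* Let $\delta$ be small. If $k(\delta)$ is active, then (15) gives $G_1(\delta)\ge\delta^2\ge\varphi(\delta)$, because $\gamma_{k(\delta)}$ is of order $1/\log^2(1/\delta)$.

Otherwise $k_i<k(\delta)<T(k_i)$ for some $i$, so that $2^{2-T(k_i)}\le\delta<2^{2-k_i}$. Using (15) with $t=T(k_i)$, and then (16),
$$
G_1(\delta)\ge\varepsilon_{k_i}\ge\varphi(2^{2-k_i})\ge\varphi(\delta).
$$

*The algorithm fails on it.* For $t<T(k_i)$, the vectors $z_t$ agree with those of the instance obtained by truncating $\sigma$ after $k_i$. By (12), the second coordinate of $w_{n(k_i)}$ exceeds $3/2$ with probability at least $1-2/k_i$. The second coordinate of the solution is $1$. This proves (13), and also $3\Rightarrow1$. ∎

### 5.2 The number of limits

A *tower of height $h$* for a class of instances is a family of real estimators $Y_{n_1,\dots,n_h}$, each using a fixed finite number of observations, such that
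$$
\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}Y_{n_1,\dots,n_h}=v_K
$$
on every instance of the class. Each of the limits is required to exist in probability.

**Theorem 3.** *Let $K\ge2$. In each of the two models, the least height of a tower for all $K$-level instances is $K-1$. The lower bound holds with $f_2,\dots,f_K$ fixed and affine, and with either*

- *the hinge instances (11) in dimension $K-1$, in the sample model; or*
- *a convex $C^\infty$ function $f_1$ in dimension $K$, with uniformly bounded derivatives of each positive order, in the oracle model.*

On these families, a consistent algorithm would yield the tower $Y_n=f_K(w_n)$ of height one. **Hence, for $K\ge3$, no algorithm is consistent on all smooth instances, even in the oracle model.**

The proof has five steps.

#### Step 1. A tower of height $K-1$

For continuous functions $f,g$ on a compact set $Y$,
$$
\lim_{r\downarrow0}\frac{\min_Y(f+rg)-\min_Yf}{r}=\min_{\arg\min_Yf}g. \tag{17}
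$$
Indeed, the quotient is at most the right side. It is also at least $g(y_r)$, where $y_r$ minimizes $f+rg$, and every limit point of $y_r$ minimizes $f$.

For $j\le K-1$, define
$$
V_j(r_j,\dots,r_{K-1})=\min_{X_{j-1}}\big(f_j+r_jf_{j+1}+\dots+r_j\cdots r_{K-1}f_K\big),
$$
$$
R_j=\frac{V_j(r_j,\dots,r_{K-1})-V_j(r_j,\dots,r_{K-2},0)}{r_j\cdots r_{K-1}} .
$$
By (17), $R_j\to R_{j+1}$ as $r_j\downarrow0$ for $j\le K-2$, and $R_{K-1}\to v_K$ as $r_{K-1}\downarrow0$.

Take a $1/n_1$-net of $X$ with $O(n_1^d)$ points. Evaluate the $f_j$ on it, either exactly or by means of $n_1$ samples, and estimate $V_1$ by minimizing over the net. By Hoeffding's inequality and the Borel–Cantelli lemma, the error is almost surely $O(\sqrt{\log n_1/n_1})$, uniformly over $r\in[0,1]^{K-1}$.

Use this estimate in $R_1$, with $r_1=n_1^{-1/4}$ and $r_j=1/n_j$ for $j\ge2$. The estimation error vanishes in the innermost limit, so this is a tower of height $K-1$.

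#### Step 2. A convex set that evaluates $K-1$ quantifiers

Put $m=K-1$, and give $\mathcal S=\{0,1\}^{\mathbb N^m}$ the product topology. For $\sigma\in\mathcal S$, set $\tau_0=\sigma$. Consider arrays $\tau_j\in[0,1]^{\mathbb N^{m-j}}$ for $j=1,\dots,m$, so that $\tau_m$ is a single number. Call them *feasible* if
$$
\tau_j(i)+\tau_{j-1}(i,k)\ge1\qquad\text{for all }1\le j\le m,\ i\in\mathbb N^{m-j},\ k\in\mathbb N. \tag{18}
$$
Fix strictly positive probability weights $\mu_j$ on $\mathbb N^{m-j}$. Let $C_\sigma\subset Q$ be the image of the feasible arrays under
$$
x_j=1+\sum_i\mu_j(i)\tau_j(i),\qquad j=1,\dots,m .
$$

The set $C_\sigma$ is nonempty and convex. The graph $\{(\sigma,x):x\in C_\sigma\}$ is compact, being a continuous image of a closed subset of a compact product. Raising entries preserves (18), so
$$
C_\sigma=Q\cap(C_\sigma+\mathbb R^m_+).
$$

Now minimize $x_1,\dots,x_m$ over $C_\sigma$ in that order. Once $\tau_{j-1}$ is fixed, the least value of $x_j$ is attained exactly when
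$$
\tau_j(i)=\max_k\big(1-\tau_{j-1}(i,k)\big)\quad\text{for all }i .
$$
This choice is feasible, since the later arrays can be set to $1$, and it is again $\{0,1\}$-valued. The lexicographic minimum therefore has $x_m=1+\chi(\sigma)$, where $\chi(\sigma)\in\{0,1\}$ and
$$
\chi(\sigma)=1\iff\exists i_1\,\forall i_2\,\exists i_3\cdots:\ \sigma(i_1,\dots,i_m)=b_m. \tag{19}
$$
Here $b_m=0$ for odd $m$ and $b_m=1$ for even $m$.

Next, $C_\sigma$ is described by hinge constraints. List the countably many pairs $(U_t,z_t)$ such that

- $U_t\subset\mathcal S$ is clopen and $z_t$ is a rational vector with $\|z_t\|_1\le1$;
- $\langle z_t,x\rangle\ge1$ for all $\sigma\in U_t$ and all $x\in C_\sigma$.

Put $z_t^\sigma=z_t$ if $\sigma\in U_t$, and $z^\sigma_t=\mathbf e_1$ otherwise. Each map $\sigma\mapsto z_t^\sigma$ is locally constant. Moreover,
$$
C_\sigma=\{x\in Q:\langle z^\sigma_t,x\rangle\ge1\text{ for all }t\}. \tag{20}
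$$
One inclusion holds by construction. For the other, let $x\in Q\setminus C_\sigma$, and strictly separate $x$ from the closed convex set $C_\sigma+\mathbb R^m_+$. After scaling and a small perturbation, this gives a rational $z\ge0$ with
$$
\|z\|_1\le\langle z,x\rangle<1<\min_{C_\sigma}\langle z,\cdot\rangle .
$$
Because the graph is compact, the last inequality persists on a clopen neighborhood $U$ of $\sigma$. The pair $(U,z)$ is on the list and excludes $x$.

#### Step 3. Continuity in the sample model

Use the vectors $z^\sigma_t$ in (11). By (20), $X_1=C_\sigma$, and so
$$
v_K=2+\chi(\sigma). \tag{21}
$$
For every $T$, the vectors $z_1^\sigma,\dots,z_{T-1}^\sigma$ are constant on a neighborhood of $\sigma$. By (12), the expectation of any bounded estimator based on finitely many samples is a continuous function of $\sigma$.

#### Step 4. Continuity in the oracle model

An exact oracle could test membership in $X_1$. To prevent this, $C_\sigma$ is placed in a random hyperplane that no query meets.

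Take $X=Q\times[-1,1]$, write $w=(x,y)$, and keep $f_{j+1}=1+x_j$. For $\omega\in\{-1,1\}^{\mathbb N}$, put
$$
\Delta_t=4^{-t},\qquad y_t=\sum_{i\le t}\omega_i\Delta_i,\qquad y_*=\lim_ty_t,
$$
$$
\kappa_t=2^{-t^2},\qquad c_t=\kappa_t-\kappa_{t+1},\qquad p_t=\frac{\kappa_ty_t-\kappa_{t+1}y_{t+1}}{c_t}.
$$
Then $|y_*-y_t|\le\Delta_t/3$ and $|p_t-y_t|\le\Delta_t/4$. Hence $|p_t-y_*|<\Delta_t$.

Fix two convex $C^\infty$ functions on $\mathbb R$ whose derivatives of each positive order are bounded. The first, $\nu$, is even and equals $|s|$ for $|s|\ge1$. The second, $\psi$, vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Let
$$
S(s,b)=\tfrac12\big(\nu(s-b)+\nu(s+b)\big).
$$
This function is jointly convex and even in $b$, so it is nondecreasing in $b\ge0$. For $b\ge0$,
$$
S\ge\max\{|s|,b\},\qquad S=|s|\ \text{ if }|s|\ge b+1,\qquad S=b\ \text{ if }|s|\le b-1. \tag{22}
$$
Define
$$
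f_1(x,y)=\sum_{t\ge1}c_t\Delta_t\,S\Big(\frac{y-p_t}{\Delta_t},\ 2+\psi\big(1-\langle z^\sigma_t,x\rangle\big)\Big). \tag{23}
$$

*Smoothness.* Each term is convex, and the series converges locally uniformly. The derivatives of order $k\ge1$ of the $t$th term are bounded by $C_k\kappa_t\Delta_t^{1-k}$, which is summable in $t$. So $f_1$ is convex and $C^\infty$, with derivative bounds that do not depend on $(\sigma,\omega)$.

*Minimizers.* By (22), every factor $S$ in (23) is at least $2$. All of them equal $2$ exactly when $y=y_*$ and $\langle z^\sigma_t,x\rangle\ge1$ for all $t$. Thus $X_1=C_\sigma\times\{y_*\}$, and (21) holds again. The last part of (22) also gives
$$
\partial_yf_1(x,y_*)=0\qquad\text{for every }x. \tag{24}
$$

*Locality.* Let $b(x)=2+\psi(1+\|x\|)$, which bounds the second argument of $S$ in (23). Define the *depth* of $(x,y)$ as the least $T\ge1$ with
$$
|y-y_T|>(b(x)+3)\Delta_T. \tag{25}
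$$
The depth is finite whenever $y\ne y_*$.

For $t\ge T$ one has $|p_t-y_T|\le2\Delta_T$. On the open set where (25) holds, $y-p_t$ therefore has the sign of $y-y_T$, and $|y-p_t|>(b(x)+1)\Delta_t$. By (22), the terms of (23) with $t\ge T$ telescope there:
$$
\sum_{t\ge T}c_t|y-p_t|=\kappa_T|y-y_T|.
$$
Consequently, near a point of depth $T$, the function $f_1$ is determined by $\omega_1,\dots,\omega_T$ and $z^\sigma_1,\dots,z^\sigma_{T-1}$.

Now consider a query at a point with $y\ne y_*$. For a derivative query, the answer is determined by the finite data just listed.

For a proximal query, the returned point also has last coordinate different from $y_*$. Otherwise (24), the bound $|y_*|<1$ and the optimality condition would force $y=y_*$. The returned point therefore has finite depth. It is the unique solution of an optimality condition that involves only the gradients at that point.

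In both cases, the answer is unchanged by any change of $(\sigma,\omega)$ that preserves a certain finite number of the $\omega_t$ and the $z^\sigma_t$.

*No query meets the hyperplane.* Let the $\omega_t$ be independent fair signs, independent of the seed of the algorithm. The map $\omega\mapsto y_*$ is injective, so $y_*$ has no atoms.

Fix $\sigma$ and the seed. If the first $k$ queries miss $\{y=y_*\}$, then the next query is determined by a finite prefix of $\omega$. It therefore belongs to a countable set that does not depend on $\omega$, and it meets $\{y=y_*\}$ with probability zero. By induction, almost surely no query meets the hyperplane.

Thus, for fixed $\sigma$ and almost every choice of $\omega$ and the seed, an estimator based on finitely many queries takes the same value at all $\sigma'$ near $\sigma$. By bounded convergence, the expectation of a bounded estimator, averaged over $\omega$, is continuous in $\sigma$.

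#### Step 5. The lower bound

Recall that $\mathbf\Sigma^0_1$ denotes the open sets, $\mathbf\Pi^0_k$ the complements of $\mathbf\Sigma^0_k$ sets, and $\mathbf\Sigma^0_{k+1}$ the countable unions of $\mathbf\Pi^0_k$ sets. Two classical facts are used [16, Theorems 24.3 and 22.4].

- If a real function on a metrizable space is obtained from continuous functions by $h$ successive pointwise limits, then its preimages of open sets are $\mathbf\Sigma^0_{h+1}$.
- For every $m\ge1$, the Cantor space has a $\mathbf\Sigma^0_m$ subset $A$ that is not $\mathbf\Pi^0_m$.

Suppose that a tower of height $h\le m-1$ exists for one of the two families. Subtract $2$ from its estimators and clip them to $[0,1]$. Take expectations, including the average over $\omega$ in the oracle model.

By Steps 3 and 4, bounded convergence and (21), $\chi$ is obtained from continuous functions by $h$ pointwise limits. Hence $\{\chi<1/2\}$ is $\mathbf\Sigma^0_m$, and $\{\chi=1\}$ is $\mathbf\Pi^0_m$.

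The set $A$ can be written as $\bigcup_{i_1}\bigcap_{i_2}\bigcup_{i_3}\cdots W_{i_1,\dots,i_m}$ with clopen sets $W_i$. Map a point $\zeta$ of the Cantor space to the array $\sigma$ for which $\sigma(i)=b_m$ exactly when $\zeta\in W_i$. This map is continuous, and by (19) the preimage of $\{\chi=1\}$ is $A$. So $A$ is $\mathbf\Pi^0_m$, a contradiction. Therefore $h\ge m=K-1$. ∎

## 6. Examples

**Case 1: Semialgebraic objectives.** Suppose that $X$ and $f_1,\dots,f_{K-2}$ are semialgebraic. This includes empirical risks with the squared, absolute, hinge or Huber loss. The last two objectives may be arbitrary convex risks.

For $j\le K-2$, the function $\min\{1,G_j\}$ is positive and semialgebraic. Such functions are bounded below by a power near zero, so $G_j\succeq\delta^q$ for some $q$.

Let $L_1(n)=\log(e+n)$ and $L_{i+1}(n)=\log(e+L_i(n))$. Take
$$
a^{(1)}_n=n^{-2/3},\qquad a^{(2)}_n=n^{-5/6},\qquad a^{(j)}_n=\frac{n^{-5/6}}{L_1(n)\cdots L_{j-2}(n)}\quad(j\ge3). \tag{26}
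$$
Then A4 holds. With the convention $L_0(n)=n^{1/6}$, the quotient in A5 is eventually at least
$$
\eta^qL_{j-1}\big/(L_j\cdots L_{K-2})^q,
$$
which tends to infinity. So the single schedule (26) converges almost surely on every such instance, whatever $q$, $d$, $N$ and $K$ may be.

**Case 2: Logistic and cross-entropy losses.** Suppose that $X$ and $f_1,\dots,f_{K-2}$ are definable in $\mathbb R_{\mathrm{an},\exp}$. This class contains Case 1, as well as the logistic, softmax and exponential empirical risks.

Every function of one variable that is definable in this structure is eventually bounded by a finite iterate $\exp_k$ of the exponential [17]. Applying this to $s\mapsto1/\min\{1,G_j(1/s)\}$ gives $G_j\succeq\varphi_*$, where
$$
\varphi_*(\delta)=1/\exp_{\lceil1/\delta\rceil}(1/\delta).
$$
For each $K$, C4 then supplies one schedule for the whole class.

**Case 3: Power-law timescales.** Let $a^{(j)}_n=n^{-\beta_j}$ with $1/2<\beta_1<\beta_2<\beta_3\le1$, so that A4 holds. Choose an even $q\ge2$ with $(\beta_2-\beta_1)/(q-1)<\beta_3-\beta_2$. On $X=[1,2]\times[0,1]$, take the noiseless convex objectives
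$$
f_1=\frac{y^q}{q\,x^{q-1}},\qquad f_2=-y,\qquad f_3=x .
$$
The solution is $(1,0)$.

Put $\theta_n=(r^{(1)}_n)^{1/(q-1)}$, so that $r^{(2)}_n/\theta_n\to0$. Minimizing over $y$ gives
$$
f_1+r^{(1)}_nf_2\ge-(1-1/q)\,r^{(1)}_n\theta_nx,
$$
with equality at $y=\theta_nx$. Hence, with $u_n=(2,2\theta_n)$ and $n$ large,
$$
\sum_ja^{(j)}_n\big(f_j(x,y)-f_j(u_n)\big)\ge\big((1-1/q)\theta_na^{(2)}_n-a^{(3)}_n\big)(2-x)\ge a^{(3)}_n(2-x).
$$
Write $w_n=(x_n,y_n)$. Since $\sum\|u_{n+1}-u_n\|<\infty$, summing (5) gives $\sum a^{(3)}_n(2-x_n)<\infty$. Therefore $\limsup x_n=2$, and the recursion is not consistent. Every such power-law schedule thus fails on an instance that (26) solves.

**Case 4: Lexicographic fairness.** A leximax-fair model minimizes the largest group risk, then the second largest, and so on [2]. In the three-level instances of Theorem 2, add the constants $6$, $2$ and $0$ to the three losses. The risks then lie in $[6,7]$, $[4,5]$ and $[2,3]$, so the leximax solution is the solution of (1). Hence no learner is consistent for exact leximax fairness on all three-group problems with bounded convex losses.

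## 7. Conclusion

Convexity alone guarantees a consistent method for two ranked objectives, but not for three. Each further objective costs exactly one more limit, both with samples and with exact oracles. Growth conditions restore consistency from samples precisely when they have a common lower bound near zero. When they do, stochastic gradient descent with one preassigned step-size sequence per level is enough.

**Future Directions.** The results are asymptotic, and no rate is claimed. The ratios in (26) decay slowly, so efficient adaptive methods with polynomial rates on semialgebraic problems would be of interest. The characterization in Theorem 2 is proved only for the sample model, and its analogue for smooth exact oracles is left open.
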